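# A Rate-Preserving Reduction from Markov to Repeated Stackelberg Games for Myopic Followers and Closed Value Classes of Low Eluder Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study a leader who learns to commit in an episodic Markov game against an unknown myopic follower. We give a reduction that applies to any model of the follower's behavior. Suppose the leader's value class contains the Bellman backup of every function in the value range, and the follower's dependence on the state lies in an arbitrary finite class $\Theta$. If the stateless repeated game can be learned with regret $KT^\rho$, $\rho\in[1/2,1)$, for every leader payoff, then the Markov game can be learned at the same rate. The overhead is polynomial in the horizon, $\ln|\Theta|$, $\ln T$, and the eluder dimension, range and metric entropy of the value class. For parametric behavior models the converse also holds.

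Under the same assumptions, consider a logit follower and a leader who may condition her action on his. We obtain $\tilde O(\sqrt T)$ regret that is polynomial in the numbers of actions and independent of the rationality parameter $\eta$. In linear games, a version of the algorithm has regret logarithmic in $\eta$ and runs in time polynomial in the problem parameters, including $\eta$.

## 1 INTRODUCTION

In a Markov Stackelberg game, a leader commits to a policy, a follower reacts, and their joint action moves the state. The leader never sees the follower's reward. She must learn the dynamics while also learning which actions she can induce.

Chen et al. (2023) gave regret bounds with function approximation when the follower plays a logit quantal response. Our starting point is an anonymous manuscript, cited as [S]. Its algorithm maximizes one objective, an estimated value minus likelihood and Bellman penalties. Its regret is of order

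$$\big(H(\beta_1+\beta_2)+C_\eta^2d_1+(C_0+C_1)^2d_2\big)\sqrt T .$$

Here $\beta_1,\beta_2$ are covering terms, $d_1$ and $d_2$ are decoupling coefficients for the leader and the follower, and $(C_0+C_1)^2\ge\eta^4e^{8\eta}$.

This analysis is specific to the logit formula. It also needs a structural condition on the follower's reward class, and it is exponential in his rationality. It is unclear which of these costs come from the Markov structure. We therefore ask:

*If a leader can learn to commit against some kind of follower in a repeated game, can she do so at the same rate in a Markov game with function approximation?*

The answer is yes for myopic followers, when the leader's value class is closed and has low eluder dimension and metric entropy (Assumption 1). Under this assumption, our contributions are as follows.

- **Removing the dynamics.** Any learner for the one-step game with i.i.d. states and regret $R$ yields a learner for the Markov game with regret $R+\sqrt T$, up to polynomial factors (Theorem 1). The learner is used as a black box.
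- **Removing the states.** Any algorithm for the repeated game with regret $KT^\rho$, $\rho\ge1/2$, yields such a learner for every finite follower class (Theorem 2). For parametric behavior models, the repeated and Markov games therefore admit the same regret exponents in $[1/2,1)$ (Corollary 1).
- **Removing the price of rationality.** In the logit model of Chen et al. (2023), with finite action sets and a finite reward class, we obtain $\tilde O(\sqrt T)$ regret with no coefficient $d_2$ and no dependence on $\eta$. For linear games we obtain a polynomial-time algorithm whose regret is logarithmic in $\eta$ (Theorem 3 and Corollary 2).

These results have costs. Closedness holds in linear Markov games, but it is stronger than the Bellman completeness used in [S]. Our logit bounds are polynomial in the numbers of actions, and we have not optimized the polynomial factors.

### 1.1 RELATED WORK

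**Repeated Stackelberg games.** Letchford et al. (2009) and Bacchiocchi et al. (2024) learn commitments from best responses. Wu et al. (2022) recover payoffs from quantal responses. These problems have no states.

**Markov Stackelberg games.** Zhong et al. (2023) treat myopic best responders, whose rewards are known in the linear setting. The online bounds of Chen et al. (2023) and [S] contain terms exponential in $\eta$.

For linear games, W. Zhang (2026) attains the optimal leading term $\tilde O(dH^{3/2}\sqrt T)$, using exact planning and commitments that do not depend on the follower's action. For a fixed number of follower actions, the additive term is polynomial in $\eta$ and the number of states. Our leading factor is larger. In exchange, our bounds do not depend on the number of states, and they allow nonlinear followers and arbitrary response rules.

**Reinforcement learning with function approximation.** Assumption 1 and the use of sensitivities come from Wang et al. (2020). We use an $\ell_1$ form of the eluder argument (Russo & Van Roy, 2013; Liu et al., 2022). Backward training on stored roll-in policies goes back to Bagnell et al. (2003). The closest algorithm is the policy replay method of Zanette & Wainwright (2022) for linear MDPs. There the greedy action can be computed. Here it must be learned by interaction, at a cost in regret.

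**Decision-estimation theory.** Theorem 2 combines the contextual estimation-to-decisions principle of Foster et al. (2021) with lower-bound arguments of Foster et al. (2023) and Glasgow & Rakhlin (2023). We use the stopping argument of the latter constructively. Amortila et al. (2024) study a different modularity question, about latent dynamics.

## 2 PRELIMINARIES

Throughout, $T\ge3$, and $c,c_0,c_1$ are universal constants. The notation $\tilde O$ hides logarithms of $T$, $H$, $1/\delta$ and the feature dimension, but never of $\eta$. All maps are assumed measurable. We write $D_{\rm H}^2(p,p')=1-\sum_o\sqrt{p(o)p'(o)}$, so that $\mathrm{TV}\le\sqrt{2D_{\rm H}^2}$.

### 2.1 MARKOV STACKELBERG GAMES

The game has a countable state space $\mathcal S$, a horizon $H$, and action sets $\mathcal A,\mathcal B$ of finite sizes $A$ and $B\ge2$. The leader has a set $\mathcal X$ of commitments. A *response model* is any map $M:\mathcal X\to\Delta(\mathcal A\times\mathcal B)$.

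The initial state has a fixed law. At step $h$, the leader commits to $x_h\in\mathcal X$, and an outcome $o_h=(a_h,b_h)\sim M_{h,s_h}(x_h)$ is drawn. Write $z_h=(s_h,o_h)\in\mathcal Z$. She observes $z_h$, her reward $u_h(z_h)\in[0,1]$, and $s_{h+1}\sim P_h(\cdot\mid z_h)$. The objects $u$, $P$ and $M_{h,s}$ are unknown. The follower is *myopic* in that his response depends only on $(h,s_h,x_h)$.

A *stage policy* is a map $\alpha:\mathcal S\to\Delta(\mathcal X)$, and the follower sees the commitment that is drawn. For $U:\mathcal Z\to\mathbb R$, define

$$T_h^\alpha U(s)=\mathbb E_{x\sim\alpha(s)}\mathbb E_{o\sim M_{h,s}(x)}U(s,o),\qquad T_h^\star U(s)=\sup_x\mathbb E_{o\sim M_{h,s}(x)}U(s,o),$$

$$\mathbb T_h^\alpha U=u_h+P_hT_{h+1}^\alpha U,\qquad \mathbb T_h^\star U=u_h+P_hT_{h+1}^\star U .$$

Both backups equal $u_H$ at $h=H$. The optimal values are $U_h^\star=\mathbb T_h^\star U_{h+1}^\star$ and $W_h^\star=T_h^\star U_h^\star$. If $J(\pi)$ is the leader's expected return, her regret is

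$$\mathrm{Reg}(T)=\sum_{t=1}^T\big(\mathbb E\,W_1^\star(s_1)-J(\pi^t)\big).$$

Here $J$ averages over the leader's randomization within the episode. She may draw this randomness in advance and announce a deterministic policy. By Azuma's inequality, this changes the regret by $O(H\sqrt{T\ln(1/\delta)})$ with probability $1-\delta$.

### 2.2 FUNCTION APPROXIMATION

**Assumption 1 (Closed value class).** The leader knows a class $\mathcal U$ of functions $\mathcal Z\to[-L,L]$, with $L\ge H$, that has the following properties.

1. It contains $u_h+P_hW$ for every $h$ and every $W:\mathcal S\to[0,H-h]$.
2. It has a sup-norm $1/T$-cover of size at most $\mathcal N$, contained in $\mathcal U$.
3. Its eluder dimension is at most $d\ge1$. That is, let $\mathcal G=\mathcal U-\mathcal U$ and $\epsilon\ge1/T$. If $z_1,\dots,z_n$ and $g_1,\dots,g_n\in\mathcal G$ satisfy $|g_t(z_t)|>\epsilon$ and $\sum_{i<t}g_t(z_i)^2\le\epsilon^2$ for all $t$, then $n\le d$.

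**Example (Linear dynamics).** Let $\phi:\mathcal Z\to\mathbb R^k$ be known, with $\|\phi\|_2\le1$. Suppose each backup in item 1 equals $\langle\phi,w\rangle$ for some $\|w\|_2\le H\sqrt k$, as in Jin et al. (2020). Take $\mathcal U=\{\langle\phi,w\rangle:\|w\|_\infty\le H\sqrt k\}$. Then $L=Hk$, $\ln\mathcal N=\tilde O(k)$ and $d=\tilde O(k)$ (Russo & Van Roy, 2013).

A *behavior model* is a family $\mathcal M$ of response models, such as the family of all logit responses.

**Assumption 2 (Follower realizability).** The leader knows a finite set $\Theta$ of maps $s\mapsto M_s^\theta\in\mathcal M$. For each $h$, the map $s\mapsto M_{h,s}$ belongs to $\Theta$.

No structure is imposed on how $M_s^\theta$ varies with $s$.

### 2.3 TWO SIMPLER PROBLEMS

**The one-step game.** Fix a step $h$, a known payoff $V:\mathcal Z\to[0,1]$ and an unknown state distribution $\xi$. In round $i$, the learner chooses a stage policy $\alpha_i$. She then observes $s_i\sim\xi$, $x_i\sim\alpha_i(s_i)$ and $o_i\sim M_{h,s_i}(x_i)$. A *stage learner with regret $R$ at confidence $\delta$* guarantees, for every $h,V,\xi$ and with probability at least $1-\delta$,

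$$\sum_{i=1}^T\mathbb E_{s\sim\xi}\big[T_h^\star V(s)-T_h^{\alpha_i}V(s)\big]\le R .$$

**The repeated game.** There are no states, and the payoff $v:\mathcal A\times\mathcal B\to[0,1]$ is known. Put $f_M(x)=\mathbb E_{o\sim M(x)}v(o)$ and $f_M^\star=\sup_xf_M(x)$. Let $K\ge1$ and $\rho\in[1/2,1)$. We call $\mathcal M$ *$(K,\rho)$-learnable* if, for each $v$ and each $n\le T$, some algorithm that observes outcomes satisfies

$$\mathbb E\sum_{t=1}^n\big(f_M^\star-f_M(x_t)\big)\le Kn^\rho\qquad\text{for all }M\in\mathcal M .$$

## 3 ALGORITHM

Three difficulties shape the algorithm.

First, value iteration relabels old transitions with $T^\star U$ whenever $U$ changes. The leader cannot compute $T^\star U$, and a stage learner trained for one payoff promises nothing about another. We therefore replay old roll-in policies and train a fresh learner.

Second, regret controls the learner's errors only in $\ell_1$. Converting this to a squared-error bound would turn $T^\rho$ into $T^{(1+\rho)/2}$. We instead build bonuses from the $\ell_1$ *sensitivity* of a point $z$ to a list $Z$:

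$$\sigma(z;Z)=\sup_{g\in\mathcal G}\frac{|g(z)|}{C+\|g\|_Z},\qquad \|g\|_Z=\sum_{z'\in Z}|g(z')| .$$

The parameters are

$$\bar d=1+2d(1+\ln T)\lceil\log_2T\rceil,\qquad \iota=\ln(2\mathcal NHT/\delta),\qquad C=c_0L\big(R+\sqrt{T\iota}+\bar d\iota\big).$$

Third, replaying a policy pays its regret again. Storing entire replays could multiply this cost by $\bar d$ at every step. We store only the one roll-in that led to a discovery.

For each $h$, the algorithm keeps a list $Z_h$ of observed points and a library $\mathcal L_h$ of *records* $(\mu,m)$. Here $\mu$ is a policy for steps $1,\dots,h$, and $m>0$ is a weight.

**Algorithm 1 (Planning by selective replay).** Initialize $\mathcal L_0=\{(\text{empty policy},T)\}$, and let $\mathcal L_h$ and $Z_h$ be empty for $h\in[H]$. Repeat the following epoch, stopping as soon as $T$ episodes have been played.

Set $U_{H+1}=0$ and $\sigma_h=\sigma(\cdot;Z_h)$. For $l=H+1,H,\dots,1$, perform a *run at level $l$*:

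1. **Set up.** Write $\mathcal L_{l-1}=\{(\mu_j,m_j)\}_j$, $m=\sum_jm_j$ and $n=\lfloor m\rfloor$. If $l\le H$, start a fresh stage learner for step $l$ with payoff $U_l/H$.
2. **Replay.** For $i=1,\dots,n$, obtain $\alpha_i$ from the learner, draw $j_i=j$ with probability $m_j/m$, and play $\pi^{j_i,i}$, where
$$\pi^{j,i}=(\mu_j,\alpha_i,\pi_{l+1},\dots,\pi_H).$$
Give the observation at step $l$ to the learner. For $l=H+1$, let $\pi^{j,i}=\mu_j$.
3. **Check for a discovery.** After episode $\tau$ of the run, compute
$$\Sigma_{j,h}(\tau)=\sum_{i\le\tau:\,j_i=j}\sigma_h(z_h^i)\qquad\text{for all }j\text{ and }l\le h\le H .$$
If some counter is at least $1$, select one such pair $(j,h)$ and append the points in its sum to $Z_h$. Add a record to $\mathcal L_h$ with weight $\tau m_j/m$. Its policy is the first $h$ steps of $(\mu_j,\frac1\tau\sum_{i\le\tau}\alpha_i,\pi_{l+1},\dots,\pi_H)$. Then start a new epoch.
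4. **Back up.** If the run finishes and $l\ge2$, let $\hat U_{l-1}\in\mathcal U$ be a least-squares fit of $u_{l-1}(z_{l-1}^i)+U_l(z_l^i)$ on $z_{l-1}^i$, over $i\le n$. Let $U_{l-1}$ be $\hat U_{l-1}+4C\sigma_{l-1}$ clipped to $[0,H-l+2]$. If $l\le H$, set $\pi_l=\frac1n\sum_i\alpha_i$. When $n=0$, choose $\hat U_{l-1}\in\mathcal U$ and $\pi_l$ arbitrarily.

Averages of stage policies are mixtures in $\Delta(\mathcal X)$.

## 4 THEORETICAL RESULTS

**Theorem 1 (From one step to $H$ steps).** Suppose Assumption 1 holds, and Algorithm 1 is given a stage learner with regret $R$ at confidence $\delta/(4T)$. Then, with probability at least $1-\delta$,

$$\mathrm{Reg}(T)\le c\,\bar d^{\,2}H^4L\,\big(R+\sqrt{T\iota}\big).$$

The algorithm starts $O(\bar dH^2)$ copies of the stage learner and solves $O(\bar dH^2)$ regressions.

**Theorem 2 (From the repeated game to one step).** Suppose Assumption 2 holds and $\mathcal M$ is $(K,\rho)$-learnable. Let $\beta=\ln(e|\Theta|/\delta)$. Then there is a stage learner with regret

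$$R=c\,KT^\rho\beta^{1-\rho}\ln T$$

at confidence $\delta$.

At each state, this learner simulates the repeated-game algorithm against its current estimate of the follower, and plays one of the simulated commitments.

Call $\mathcal M$ *parametric* if its log covering number at scale $\epsilon$, in the distance $\sup_x\mathrm{TV}(M(x),M'(x))$, is at most polylogarithmic in $1/\epsilon$.

**Corollary 1 (Equivalence).** Under Assumptions 1 and 2, if $\mathcal M$ is $(K,\rho)$-learnable, then Algorithm 1 with the learner of Theorem 2 satisfies, with probability at least $1-\delta$,

$$\mathrm{Reg}(T)=\tilde O\Big(d^2H^4L\big(KT^\rho\ln^{1-\rho}(e|\Theta|)+\sqrt{T\ln(e\mathcal N)}\big)\Big).$$

For a fixed parametric $\mathcal M$ and $\rho\in[1/2,1)$, the following are equivalent.

(a) The repeated game has minimax expected regret $\tilde O(T^\rho)$, uniformly over payoffs $v$.

(b) The Markov games satisfying Assumptions 1 and 2 can be learned with expected regret $\mathrm{poly}(d,H,L,\ln\mathcal N,\ln|\Theta|,\ln T)\,T^\rho$.

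For example, with a finite menu of commitments, every behavior model is $(O(\sqrt{|\mathcal X|}),1/2)$-learnable (Audibert & Bubeck, 2009). This covers best responders with a fixed tie-breaking rule, followers drawn afresh from a population, and groups playing a fixed equilibrium selection. If $\mathcal X=[0,1]^p$ and responses are uniformly Lipschitz in total variation, discretization gives $\rho=(p+1)/(p+2)$.

## 5 CASE STUDY: QUANTAL RESPONSE

We now take the model of Chen et al. (2023). A commitment is a *prescription* $x=(x_b)_{b\in\mathcal B}\in\Delta(\mathcal A)^{\mathcal B}$. The follower chooses $b$ with probability

$$\nu_b(x)\propto\exp\Big(\eta\sum_ax_b(a)\,r_h(s,a,b)\Big),$$

and the leader then plays $a\sim x_b$. The response model is determined by the logits $\psi=\eta\,r_h(s,\cdot,\cdot)$. Here we construct a stage learner directly.

**Theorem 3 (Logit followers).** For prescriptions and a logit follower, there is a stage learner with regret

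$$R=c\,A^2B^3\sqrt{T\beta}\,\ln^2T$$

at confidence $\delta$ in each of the following cases.

(i) Assumption 2 holds, and $\beta=\ln(e|\Theta|/\delta)$. The logits may be arbitrarily large.

(ii) The logits are $\eta r_h=\langle\phi,w_h\rangle$, with known $\phi:\mathcal Z\to\mathbb R^k$, $\|\phi\|_2\le1$ and $\|w_h\|_2\le\eta\sqrt k$. Here $\beta=k\ln(1+\eta\sqrt kT)+\ln(e/\delta)$, and $\eta$ may be any known upper bound on rationality. The learner runs in time polynomial in $k,T,A,B,\eta,1/\delta$.

Running times count real arithmetic, evaluations of $\phi$ and $\exp$, and linear and convex quadratic programs of polynomial size.

**Corollary 2.** Under Assumption 1 and case (i), with probability at least $1-\delta$ and for every $\eta>0$,

$$\mathrm{Reg}(T)=\tilde O\Big(d^2H^4L\big(A^2B^3\sqrt{\ln(e|\Theta|)}+\sqrt{\ln(e\mathcal N)}\big)\sqrt T\Big).$$

With linear dynamics and case (ii), Algorithm 1 runs in time polynomial in $k,H,T,A,B,\eta,1/\delta$, and with probability at least $1-\delta$,

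$$\mathrm{Reg}(T)=\tilde O\Big(k^{7/2}H^5A^2B^3\sqrt{T\ln(2+\eta)}\Big).$$

The parameter $\eta$ disappears because of the shape of optimal prescriptions. The leader can answer every follower action she dislikes with a pure action. A missed opportunity is then witnessed by a logistic curve in a single variable. Logarithmically many test points detect such a curve, however steep it is.

## 6 CONCLUSION

With a myopic follower and a closed value class of low eluder dimension and entropy, the Markov game inherits any regret exponent $\rho\ge1/2$ from the repeated game. The follower's dependence on the state costs only a power of $\ln|\Theta|$. We do not know whether the reduction holds under Bellman completeness alone, or what the best dependence on $d$ and $H$ is.

## REFERENCES

[S] Anonymous. Manuscript on Markov Stackelberg games with a quantal follower, decoupling coefficients and RLHF. Appendices A–D.

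Abe, Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.

Amortila, Foster, Jiang, Krishnamurthy, Mhammedi. Reinforcement learning under latent dynamics: Toward statistical and algorithmic modularity. arXiv:2410.17904, 2024.

Audibert, Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.

Bacchiocchi, Bollini, Castiglioni, Marchesi, Gatti. The sample complexity of Stackelberg games. arXiv:2405.06977, 2024.

Bagnell, Kakade, Ng, Schneider. Policy search by dynamic programming. NeurIPS, 2003.

Bertsimas, Vempala. Solving convex programs by random walks. JACM, 2004.

Chen, Wang, Yang. Actions speak what you want: Provably sample-efficient reinforcement learning of the quantal Stackelberg equilibrium from strategic feedbacks. arXiv:2307.14085, 2023.

Foster, Golowich, Han. Tight guarantees for interactive decision making with the decision-estimation coefficient. COLT, 2023.

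Foster, Kakade, Qian, Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

Glasgow, Rakhlin. Tight bounds for γ-regret via the decision-estimation coefficient. arXiv:2303.03327, 2023.

Jin, Yang, Wang, Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020.

Letchford, Conitzer, Munagala. Learning and approximating the optimal strategy to commit to. SAGT, 2009.

Liu, Chung, Szepesvári, Jin. When is partially observable reinforcement learning not scary? COLT, 2022.

Lovász, Vempala. The geometry of logconcave functions and sampling algorithms. Random Structures & Algorithms, 2007.

Rado. A theorem on general measure. J. London Math. Soc., 1946.

Russo, Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.

Wang, Salakhutdinov, Yang. Reinforcement learning with general value function approximation: Provably efficient approach via bounded eluder dimension. NeurIPS, 2020.

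Wu, Shen, Fang, Xu. Inverse game theory for Stackelberg games: The blessing of bounded rationality. arXiv:2210.01380, 2022.

Yang, Ordóñez, Tambe. Computing optimal strategy against quantal response in security games. AAMAS, 2012.

Zanette, Wainwright. Stabilizing Q-learning with linear architectures for provably efficient learning. arXiv:2206.00796, 2022.

T. Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. Annals of Statistics, 2006.

W. Zhang. Rationality-agnostic reinforcement learning for quantal Stackelberg equilibrium: Minimax regret and adaptation. arXiv:2612.04752, 2026.

Zhong, Yang, Wang, Jordan. Can reinforcement learning find Stackelberg-Nash equilibria in general-sum Markov games with myopically rational followers? JMLR, 2023.

## A TECHNICAL LEMMAS

We write $\mathbb E_{i-1}$ for expectation given the past, including the stage policy chosen for round $i$.

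**Lemma 1 (Martingale inequalities).** Let $(X_i)$ be adapted. Each of the following inequalities holds with probability at least $1-\delta$.

(i) Simultaneously for all $n$, $\sum_{i\le n}X_i\le\sum_{i\le n}\ln\mathbb E_{i-1}e^{X_i}+\ln(1/\delta)$.

(ii) If $X_i\in[0,b]$, then simultaneously for all $n$,

$$\sum_{i\le n}X_i\le2\sum_{i\le n}\mathbb E_{i-1}X_i+b\ln\tfrac1\delta,\qquad \sum_{i\le n}\mathbb E_{i-1}X_i\le2\sum_{i\le n}X_i+2b\ln\tfrac1\delta .$$

(iii) If $|X_i|\le b$ and $0<\lambda\le1/(2b)$, then for fixed $n$,

$$\sum_{i\le n}\mathbb E_{i-1}X_i\le\sum_{i\le n}X_i+\lambda\sum_{i\le n}\mathbb E_{i-1}X_i^2+\lambda^{-1}\ln\tfrac1\delta .$$

*Proof.* Parts (i) and (iii) are the exponential martingale inequality and Freedman's inequality; see Lemmas 2 and 3 of [S]. For (ii), apply (i) to $\pm X_i/b$, using $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$. □

**Lemma 2 (Sum of sensitivities).** If $C\ge2L$ and $n\le T$, every sequence satisfies $\sum_{t\le n}\sigma(z_t;(z_1,\dots,z_{t-1}))\le\bar d$.

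*Proof.* Choose any $g_t\in\mathcal G$. It suffices to bound the sum of the ratios $|g_t(z_t)|/(C+\sum_{i<t}|g_t(z_i)|)$. Indices with $|g_t(z_t)|\le2L/T$ contribute at most $1$ in total. Divide the others into groups with $|g_t(z_t)|\in(\epsilon,2\epsilon]$, where $\epsilon=2L2^{-j}$ and $1\le j\le\lceil\log_2T\rceil$. Each such $\epsilon$ lies in $[1/T,C]$.

Process one group in time order. Put $t$ in the first bucket whose current members $i$ satisfy $\sum_i|g_t(z_i)|\le\epsilon$. The same members satisfy $\sum_ig_t(z_i)^2\le\epsilon^2$, so each bucket holds at most $d$ indices.

If $t$ enters bucket $p$, its denominator is at least $C+(p-1)\epsilon\ge p\epsilon$, so its ratio is at most $2/p$. The group therefore contributes at most $2d(1+\ln T)$. □

**Lemma 3 (Regression with drifting targets).** Let $n\le T$. Suppose that, given the past, $z_i$ has a fixed law, and $y_i\in[0,H]$ has mean $f_i(z_i)$ given $z_i$, where $f_i$ is predictable. Suppose $f^\circ=\frac1n\sum_if_i$ always lies in $\mathcal U$. With probability at least $1-\delta$, the least-squares fit $\hat f\in\mathcal U$ satisfies

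$$n\|\hat f-f^\circ\|_2^2\le cL^2\ln(e\mathcal N/\delta),$$

where the norm is taken under the law of $z_i$.

*Proof.* For $f,f'$ in the cover, let $X_i=(f(z_i)-y_i)^2-(f'(z_i)-y_i)^2$. Then $|X_i|\le4L|f-f'|(z_i)\le8L^2$. The quantity $\mathbb E_{i-1}X_i=\mathbb E_z[(f-f')(f+f'-2f_i)]$ is affine in $f_i$, so

$$\sum_i\mathbb E_{i-1}X_i=n\|f-f^\circ\|_2^2-n\|f'-f^\circ\|_2^2 .$$

Apply Lemma 1(iii) with $\lambda=1/(64L^2)$, and take a union bound over pairs. This gives

$$n\|f-f^\circ\|_2^2-n\|f'-f^\circ\|_2^2\le\sum_iX_i+\frac n4\|f-f'\|_2^2+64L^2\ln\frac{\mathcal N^2}\delta .$$

The inequality extends to all pairs in $\mathcal U$ at an additive cost $O(L)$. Take $(f,f')=(\hat f,f^\circ)$, for which $\sum_iX_i\le0$. □

The next lemma is the standard guarantee for a tempered posterior (cf. T. Zhang, 2006). In the one-step game, let $M^\star_s$ be the true response. Given a prior $Q_1$, define

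$$Q_i(d\theta)\propto Q_1(d\theta)\prod_{t<i}M^\theta_{s_t}(o_t\mid x_t)^{1/2}.$$

**Lemma 4 (Online estimation).** Let $\Lambda_i(\theta)=M^\theta_{s_i}(o_i\mid x_i)/M^\star_{s_i}(o_i\mid x_i)$. Suppose that $\mathbb E_{\theta\sim Q_1}\prod_{i\le T}\Lambda_i(\theta)^{1/2}\ge e^{-\beta_0}$ almost surely. Then, with probability at least $1-\delta$,

$$\sum_{i\le T}\mathbb E_{s\sim\xi,\,x\sim\alpha_i(s)}\,\mathbb E_{\theta\sim Q_i}D_{\rm H}^2\big(M_s^\theta(x),M_s^\star(x)\big)\le\beta_0+\ln(1/\delta).$$

Under Assumption 2, the uniform prior satisfies the hypothesis with $\beta_0=\ln|\Theta|$.

*Proof.* Put $X_i=\ln\mathbb E_{\theta\sim Q_i}\Lambda_i(\theta)^{1/2}$. The sum telescopes, so $\sum_iX_i\ge-\beta_0$. Also, $\mathbb E_{i-1}e^{X_i}$ equals one minus the $i$-th summand in the claim. Apply Lemma 1(i) and $\ln(1-y)\le-y$. For the last assertion, keep only the true parameter in the prior expectation. □

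## B PROOF OF THEOREM 1

**Step 1: Counting records.** Take $c_0\ge2$, so that $\sigma_h\le2L/C\le1$. A run stops when a counter reaches $1$, so no counter ever exceeds $2$.

Suppose a batch $Z'$ is appended to $Z_h$. Then $\sum_{z\in Z'}\sigma(z;Z_h)\in[1,2]$. For every $g\in\mathcal G$, it follows that

$$C+\|g\|_{Z_h}+\|g\|_{Z'}\le3\big(C+\|g\|_{Z_h}\big).$$

Measure each point of $Z'$ against all its predecessors in the enlarged list. By the display, these sensitivities sum to at least $1/3$. The list $Z_h$ has at most $T$ points, so Lemma 2 gives $|\mathcal L_h|\le3\bar d$.

There are therefore at most $3\bar dH+1$ epochs and $(3\bar dH+1)(H+1)$ runs. For $h\ge1$, a record's weight is at most the length of the run that created it. Hence every library has total weight at most $T$.

**Step 2: The good event.** At most $T$ runs contain an episode. Condition on the history at the start of one such run, and regard it as a prefix of an uninterrupted run of length $n\le T$. In that run, the states $s_l^i$ are i.i.d. with a law $\xi$ that is the $m_j/m$ mixture of the roll-in laws.

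Each of the following statements fails with probability at most $\delta/(4T)$.

(E1) If $l\le H$, then $\sum_{i\le n}\mathbb E_{s\sim\xi}[T_l^\star U_l(s)-T_l^{\alpha_i}U_l(s)]\le HR$.

(E2) If $l\ge2$, then $\sum_jm_j\mathbb E^{\mu_j}\big|\hat U_{l-1}-\mathbb T_{l-1}^{\pi_l}U_l\big|(z_{l-1})\le c_1L\sqrt{T\iota}$.

(E3) For all $j$, $h\ge l$, $\tau\le n$ and $g\in\mathcal G$,

$$\sum_{i\le\tau:\,j_i=j}|g(z_h^i)|\le2\,\frac{m_j}m\sum_{i\le\tau}\mathbb E^{\pi^{j,i}}|g(z_h)|+c_1L\iota .$$

(E4) For all $j$, $h\ge l$ and $\tau\le n$,

$$\frac{m_j}m\sum_{i\le\tau}\mathbb E^{\pi^{j,i}}\sigma_h(z_h)\le2\Sigma_{j,h}(\tau)+c_1L\iota/C .$$

Statement (E1) is the stage learner's guarantee.

For (E2), apply Lemma 3 with $f_i=\mathbb T_{l-1}^{\alpha_i}U_l$. Their average is $\mathbb T_{l-1}^{\pi_l}U_l$, which lies in $\mathcal U$ by closedness. Then use Cauchy–Schwarz and $m\le2n$.

Statements (E3) and (E4) follow from Lemma 1(ii) and a union bound over $j$ and $h$. For (E3), the union also ranges over differences of cover elements, and passing to all of $\mathcal G$ costs at most $6$.

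From now on, assume these statements hold for every run. This has probability at least $1-\delta$.

**Step 3: Optimism.** Define $\|g\|_{\mathcal L_h}=\sum_{(\mu,m')\in\mathcal L_h}m'\,\mathbb E^\mu|g(z_h)|$. Consider a record $(\mu',m')$ created by the pair $(j,h)$ at time $\tau$. For every function $\Phi$ of the first $h$ steps,

$$m'\,\mathbb E^{\mu'}\Phi=\frac{m_j}m\sum_{i\le\tau}\mathbb E^{\pi^{j,i}}\Phi. \tag{B.1}$$

Summing (E3) over the records of $\mathcal L_h$ gives

$$\|g\|_{Z_h}\le2\|g\|_{\mathcal L_h}+3c_1\bar dL\iota\qquad\text{for all }g\in\mathcal G. \tag{B.2}$$

Suppose the run at level $h+1$ of the current epoch has finished. By closedness, both

$$g_1=\hat U_h-\mathbb T_h^{\pi_{h+1}}U_{h+1}\qquad\text{and}\qquad g_2=\mathbb T_h^\star U_{h+1}-\mathbb T_h^{\pi_{h+1}}U_{h+1}$$

belong to $\mathcal G$.

If that run had $n\ge1$, then (E2) gives $\|g_1\|_{\mathcal L_h}\le c_1L\sqrt{T\iota}$. Since $g_2\ge0$, (E1) gives $\|g_2\|_{\mathcal L_h}\le(m/n)HR\le2HR$; for $h=H$ we simply have $g_2=0$. If $n=0$, then $m<1$ and both norms are at most $2L$.

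For $c_0$ large enough, (B.2) now gives $\|g_1\|_{Z_h},\|g_2\|_{Z_h}\le C$. By the definition of sensitivity, $|g_1|,|g_2|\le2C\sigma_h$ everywhere. Since $\mathbb T_h^\star U_{h+1}$ lies in the clipping range,

$$\mathbb T_h^\star U_{h+1}\le U_h\le\mathbb T_h^{\pi_{h+1}}U_{h+1}+6C\sigma_h. \tag{B.3}$$

Backward induction yields $U_h\ge U_h^\star$. In particular, these conclusions hold for every $h\ge l$ when a run at level $l$ starts.

**Step 4: Regret after the roll-in.** For a policy $\mu$ on the first $h$ steps, let

$$\mathrm{cost}(\mu)=\sum_{h'\le h}\mathbb E^\mu\big[W_{h'}^\star(s_{h'})-U_{h'}^\star(z_{h'})\big].$$

Every summand is nonnegative. For a full policy, the sum telescopes to its suboptimality. In a run at level $l\le H$,

$$\begin{aligned}
\mathrm{cost}(\pi^{j,i})-\mathrm{cost}(\mu_j)&=\mathbb E^{\pi^{j,i}}\Big[W_l^\star(s_l)-\sum_{h\ge l}u_h(z_h)\Big]\\
&\overset{(a)}\le\mathbb E^{\mu_j}\big[T_l^\star U_l(s_l)-T_l^{\alpha_i}U_l(s_l)\big]+\mathbb E^{\pi^{j,i}}\Big[U_l(z_l)-\sum_{h\ge l}u_h(z_h)\Big]\\
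&\overset{(b)}\le\mathbb E^{\mu_j}\big[T_l^\star U_l(s_l)-T_l^{\alpha_i}U_l(s_l)\big]+6C\sum_{h\ge l}\mathbb E^{\pi^{j,i}}\sigma_h(z_h),
\end{aligned}$$

where (a) uses optimism and (b) telescopes the upper bound in (B.3).

Let $\tau$ be the actual length of the run. Multiply by $m_j/m$ and sum over $i\le\tau$. The first terms sum to at most $HR$, by (E1) and nonnegativity. By (E4), the sum of expected sensitivities at each step is at most $5$. With $F=31HC$, and using $\tau\le m$, we obtain

$$\frac{m_j}m\sum_{i\le\tau}\mathrm{cost}(\pi^{j,i})\le m_j\,\mathrm{cost}(\mu_j)+F. \tag{B.4}$$

At level $H+1$, the same bound holds without $F$.

**Step 5: Regret of the roll-ins.** We claim that every record $(\mu',m')\in\mathcal L_h$ satisfies

$$m'\,\mathrm{cost}(\mu')\le hF. \tag{B.5}$$

This holds for $\mathcal L_0$. Proceed by induction on the order of creation. A new record in $\mathcal L_h$ comes from a single record $j\in\mathcal L_{l-1}$ with $l\le h$. Truncating a policy cannot increase its cost, so (B.1) and (B.4) give

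$$m'\,\mathrm{cost}(\mu')\le m_j\,\mathrm{cost}(\mu_j)+F\le lF\le hF .$$

The regret of a run is the sum over $j$ of the left side of (B.4). By (B.5) and Step 1, it is at most $3\bar dHF$. Summing over runs,

$$\mathrm{Reg}(T)\le(3\bar dH+1)(H+1)\cdot3\bar dHF=O\big(\bar d^{\,2}H^4L(R+\sqrt{T\iota}+\bar d\iota)\big).$$

If $\bar d\iota\le\sqrt{T\iota}$, this is the claimed bound. Otherwise $\bar d\sqrt{T\iota}>T$, and the claim follows from $\mathrm{Reg}(T)\le HT$. □

## C PROOF OF THEOREM 2 AND COROLLARY 1

Fix a payoff $v$ and any response model $\bar M$, which need not belong to $\mathcal M$. Write

$$\bar f=f_{\bar M},\qquad \lambda=\sup\bar f,\qquad e_M(x)=D_{\rm H}^2(M(x),\bar M(x)),\qquad \epsilon_n=6Kn^{\rho-1}.$$

Fix $x^0$ with $\lambda-\bar f(x^0)\le1/T$.

**Lemma 5 (Testing by simulation).** For each $n\le T$, there is $p_n\in\Delta(\mathcal X)$ with $\mathbb E_{p_n}[\lambda-\bar f]\le\epsilon_n$ such that every $M\in\mathcal M$ with $f_M^\star>\lambda+\epsilon_n$ satisfies $\mathbb E_{p_n}e_M>1/(128n)$.

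*Proof.* Modify the $n$-round algorithm for $v$ as follows. Once the accumulated sum of $\lambda-\bar f(x_t)$ exceeds $4Kn^\rho$, play $x^0$ in all remaining rounds. Let $\tau\le n$ be the last round in which the original algorithm is followed.

Run the modified algorithm against $\bar M$, and let $p_n$ be the law of its commitment in a uniformly random round. The accumulated sum never exceeds $4Kn^\rho+2$, which proves the first claim.

Suppose, for a contradiction, that $f_M^\star>\lambda+\epsilon_n$ and $\mathbb E_{p_n}e_M\le1/(128n)$. By Markov's inequality, the event

$$G=\Big\{\sum_{t\le n}e_M(x_t)\le\tfrac1{32}\Big\}$$

has probability at least $3/4$ under $\bar M$.

Consider a hybrid follower. In round $t$, he responds by $M$ if $\sum_{i\le t}e_M(x_i)\le1/32$, and by $\bar M$ otherwise. Let $e_t$ be the squared Hellinger distance between his response and that of $\bar M$ in round $t$. On every path, $\sum_te_t\le1/32$.

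The affinity $1-D_{\rm H}^2$ of the two transcript laws equals $\mathbb E\prod_t(1-e_t)$, where outcomes are drawn from the normalized geometric mean of the two responses. It is therefore at least $31/32$, and the total variation distance is at most $1/4$. On $G$, the hybrid follower coincides with $M$. Hence $\mathbb P_M(G)\ge1/2$.

Under $M$, the regret through round $\tau$ has mean at most $Kn^\rho$. It is thus at most $3Kn^\rho$ with probability at least $2/3$. Some transcript satisfies both this bound and $G$. On that transcript,

$$\tau(f_M^\star-\lambda)+\sum_{t\le\tau}\big(\lambda-\bar f(x_t)\big)\le3Kn^\rho+\sum_{t\le\tau}\sqrt{2e_M(x_t)}\le3Kn^\rho+\frac{\sqrt n}4\le4Kn^\rho .$$

Both terms on the left are nonnegative. The stopping rule therefore never fires, so $\tau=n$. Then $f_M^\star-\lambda\le4Kn^{\rho-1}$, a contradiction. □

**Lemma 6 (Combining scales).** Let $N=2^J\le T$. There is $p\in\Delta(\mathcal X)$ such that, for all $M\in\mathcal M$,

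$$\mathbb E_p[f_M^\star-f_M]\le4\epsilon_N+257(J+1)N\epsilon_N\,\mathbb E_pe_M .$$

*Proof.* For $n=1,2,4,\dots,N$, give $p_n$ the weight $\epsilon_N/((J+1)\epsilon_n)$. Put the remaining mass on $x^0$. Decompose

$$\mathbb E_p[f_M^\star-f_M]=\underbrace{f_M^\star-\lambda}_{I_1}+\underbrace{\mathbb E_p[\lambda-\bar f]}_{I_2}+\underbrace{\mathbb E_p[\bar f-f_M]}_{I_3}.$$

By Lemma 5, $I_2\le\epsilon_N+1/T\le2\epsilon_N$. Since $N\epsilon_N^2\ge1$, we also have $I_3\le\mathbb E_p\sqrt{2e_M}\le\epsilon_N+N\epsilon_N\mathbb E_pe_M$.

If $I_1\le\epsilon_N$, we are done. Otherwise, let $n$ be the smallest power of two with $I_1>\epsilon_n$. Since $\epsilon_1>1$, we have $n\ge2$ and $I_1\le\epsilon_{n/2}\le2\epsilon_n$. Lemma 5 gives $\mathbb E_pe_M\ge\epsilon_N/(128(J+1)n\epsilon_n)$. Therefore

$$I_1\le256(J+1)\frac{n\epsilon_n^2}{\epsilon_N}\,\mathbb E_pe_M\le256(J+1)N\epsilon_N\,\mathbb E_pe_M,$$

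because $n\epsilon_n^2$ is nondecreasing when $\rho\ge1/2$. □

**Proof of Theorem 2.** The claim is trivial if $\beta>T$. Otherwise, choose a power of two $N\in(T/(2\beta),T/\beta]$, and use the uniform prior in Lemma 4. Let $\alpha_i(s)$ be the distribution of Lemma 6 for the payoff $V(s,\cdot)$ and the model $\bar M=\mathbb E_{\theta\sim Q_i}M_s^\theta$.

By convexity of $D_{\rm H}^2$ and Lemma 4, the expected errors $e_M$ of the true response sum to at most $\beta$, with probability at least $1-\delta$. The regret is then at most

$$\epsilon_N\big(4T+257(J+1)N\beta\big)=O\big(KT^\rho\beta^{1-\rho}\ln T\big).\qquad\square$$

**Proof of Corollary 1.** The regret bound combines Theorems 1 and 2. If (a) holds, then $\mathcal M$ is $(K,\rho)$-learnable with $K$ polylogarithmic in $T$. Taking $\delta=1/T$ gives (b).

Suppose (b) holds. Take one state, $H=1$, $\mathcal U=\{v\}$, and a minimal $T^{-2}$-cover $\Theta\subseteq\mathcal M$. Then $\ln|\Theta|$ is polylogarithmic in $T$. The transcripts under any $M\in\mathcal M$ and its nearest cover element can be coupled to agree with probability at least $1-1/T$. Their payoff functions differ by at most $T^{-2}$. The expected regrets thus differ by $O(1)$, which gives (a). □

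## D PROOF OF THEOREM 3 AND COROLLARY 2

Fix a state and a payoff $v\in[0,1]^{\mathcal A\times\mathcal B}$. For logits $\psi\in\mathbb R^{\mathcal A\times\mathcal B}$ and a prescription $x$, write

$$\psi_b=\sum_ax_b(a)\psi(a,b),\qquad v_b=\sum_ax_b(a)v(a,b),\qquad \nu_b\propto e^{\psi_b},\qquad f(x)=\sum_b\nu_bv_b .$$

For $b\ne c$, put

$$\omega_{bc}=\nu_b+\nu_c,\qquad q_{bc}=\nu_b/\omega_{bc}=\varsigma(\psi_b-\psi_c),$$

where $\varsigma$ is the logistic function. Hats, stars and primes mark the same quantities for other logits. All models draw $a$ from $x_b$, so the Hellinger distance between two outcome laws equals that between the corresponding laws $\nu$.

A point $\hat\psi$ has *depth* $\chi$ under a distribution $Q$ if $Q\{\psi:\ell(\psi)\ge\ell(\hat\psi)\}\ge\chi$ for every linear functional $\ell$.

**Lemma 7 (Pairwise comparisons).** Fix a prescription $x$.

(i) For any two logit models, $2D_{\rm H}^2(\nu,\nu')\ge\omega'_{bc}(q_{bc}-q'_{bc})^2$.

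(ii) If $\hat\psi$ has depth $\chi$ under $Q$, then for every $\psi^\star$,

$$D_{\rm H}^2(\hat\nu,\nu^\star)\le\frac{2B}\chi\,\mathbb E_{\psi\sim Q}D_{\rm H}^2(\nu,\nu^\star).$$

*Proof.* Write $(\sqrt{\nu_b},\sqrt{\nu_c})=\sqrt{\omega_{bc}}(\sin\varphi_{bc},\cos\varphi_{bc})$ with $\varphi_{bc}\in(0,\pi/2)$. The distance between two such vectors is at least the distance from one of them to the line through the other. Hence

$$2D_{\rm H}^2(\nu,\nu')\ge\omega'_{bc}\sin^2(\varphi_{bc}-\varphi'_{bc}). \tag{D.1}$$

Part (i) follows because $q-q'=\sin(\varphi-\varphi')\sin(\varphi+\varphi')$.

For (ii), Lagrange's identity gives

$$D_{\rm H}^2(\hat\nu,\nu^\star)\le1-\Big(\sum_b\sqrt{\hat\nu_b\nu_b^\star}\Big)^2=\sum_{b<c}\hat\omega_{bc}\,\omega_{bc}^\star\sin^2(\hat\varphi_{bc}-\varphi_{bc}^\star).$$

Since $\sum_{b<c}\hat\omega_{bc}=B-1$, the right side is at most $B\omega^\star_{bc}\sin^2(\hat\varphi_{bc}-\varphi^\star_{bc})$ for some pair $(b,c)$.

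The angle $\varphi_{bc}$ is an increasing function of the linear functional $\psi_b-\psi_c$. With $Q$-probability at least $\chi$, the angle $\hat\varphi_{bc}$ therefore lies between $\varphi_{bc}$ and $\varphi_{bc}^\star$. Apply (D.1) with $\nu'=\nu^\star$ on this event. □

Let $Y\subseteq[0,1]$ be closed and contain $0$ and $1$. Define

$$\mathcal E_Y=\{(1-y)\delta_{a_0}+y\delta_{a_1}:a_0,a_1\in\mathcal A,\ y\in Y\},\qquad \mathcal X_Y=\mathcal E_Y^{\mathcal B},\qquad f^Y=\max_{\mathcal X_Y}f .$$

The next lemma starts from the separability of the logit objective, which Yang et al. (2012) used in security games.

**Lemma 8 (Optimal prescriptions).**

(i) The value $f^{[0,1]}$ is the maximum of $f$ over all prescriptions.

(ii) For each $Y$, some maximizer $x$ of $f$ on $\mathcal X_Y$ has the following property. For every $\hat\psi$ with $f(x)>\hat f(x)$, there are $b\ne c$ such that $x_c$ is pure and

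$$f(x)-\hat f(x)\le B\,\hat\omega_{bc}(x)\big(q_{bc}(x)-\hat q_{bc}(x)\big).$$

*Proof.* Let $f_{\max}$ be the maximum over either product set, and put $\Gamma_b(x_b)=e^{\psi_b}(v_b-f_{\max})$. The sum $\sum_b\Gamma_b$ has the sign of $f-f_{\max}$. Thus $x$ maximizes $f$ exactly when each $x_b$ maximizes $\Gamma_b$.

For (i), hold $\psi_b$ at its value at a maximizer, and maximize $v_b$. This is a linear program over the simplex cut by one hyperplane. It has a solution supported on at most two actions.

For (ii), suppose $\max_{\mathcal E_Y}\Gamma_c<0$. Then $v(a,c)<f^Y$ for every $a$. The function $\ln(-\Gamma_c)=\psi_c+\ln(f^Y-v_c)$ is concave on the simplex, so a pure action minimizes it. We may therefore choose $x$ such that $x_c$ is pure whenever $t_c:=v_c-f^Y$ is negative.

At this $x$ we have $\sum_b\nu_bt_b=0$. Let $S=\sum_{t_b>0}\nu_bt_b=\sum_{t_c<0}\nu_c|t_c|$. If $f(x)>\hat f(x)$, the $t_b$ are not all zero, so $S>0$. Then

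$$f(x)-\hat f(x)=\sum_{t_b>0>t_c}\frac{t_b|t_c|}S\big(\nu_b\hat\nu_c-\nu_c\hat\nu_b\big)=\sum_{t_b>0>t_c}\frac{t_b|t_c|\,\omega_{bc}}S\;\hat\omega_{bc}\big(q_{bc}-\hat q_{bc}\big).$$

The coefficients $t_b|t_c|\omega_{bc}/S$ are positive and sum to $\sum_b|t_b|\le B$. Choose the pair that maximizes $\hat\omega_{bc}(q_{bc}-\hat q_{bc})$. □

We next apply inverse-gap weighting (Abe & Long, 1999) to a short list of test prescriptions.

**Lemma 9 (An exploration rule independent of rationality).** Let $\epsilon\in(0,1/2]$, $n=\lceil\ln(B/\epsilon)\rceil$ and $N=4A^3B^2n(n+1)$. For every $\hat\psi$, there is a finitely supported $p\in\Delta(\mathcal X_Y)$ such that, for every $\psi$,

$$\mathbb E_p[f^Y-f]\le5\epsilon+\frac{11B^2N}\epsilon\,\mathbb E_pD_{\rm H}^2(\nu,\hat\nu).$$

For finite $Y$, it can be computed in time polynomial in $A,B,|Y|$ and $\ln(1/\epsilon)$.

*Proof.* **Construction.** Choose $x^0\in\mathcal X_Y$ and $\lambda$ with $\hat f^Y+\epsilon\le\lambda\le\hat f(x^0)+2\epsilon$. Put $\Delta(x)=\lambda-\hat f(x)$, so that $\Delta\ge\epsilon$ on $\mathcal X_Y$. For each $b$, let $x_b^\circ\in\mathcal E_Y$ minimize $e^{\hat\psi_b}(\lambda-v_b)$.

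A *type* is a tuple $(b,c,a_0,a_1,a_2)$ with $b\ne c$. Given a type and $y\in Y$, obtain $x(y)$ from $x^\circ$ by setting

$$x_b=(1-y)\delta_{a_0}+y\delta_{a_1},\qquad x_c=\delta_{a_2}.$$

Let $\kappa(y)=\hat\omega_{bc}(x(y))/\Delta(x(y))$, which is at most $1/\epsilon$. Any $x\in\mathcal X_Y$ that agrees with $x(y)$ in coordinates $b$ and $c$ satisfies

$$\frac{\hat\omega_{bc}(x)}{\Delta(x)}=\frac{e^{\hat\psi_b}+e^{\hat\psi_c}}{\sum_{b'}e^{\hat\psi_{b'}}(\lambda-v_{b'})}\le\kappa(y). \tag{D.2}$$

Indeed, the denominator is positive on $\mathcal X_Y$, and $x^\circ$ minimizes each of its other terms.

Let $\hat\ell(y)$ be $\hat\psi_b-\hat\psi_c$ at $x(y)$. It is affine in $y$. A *cell* is a set of $y\in Y$ specified by two conditions:

- $\hat\ell(y)$ lies in a given one of $(-\infty,-n]$, $[n,\infty)$, or $[j,j+1]$ with $-n\le j<n$;
- $\kappa(y)$ lies in a given one of $[e^i/B,e^{i+1}/B]$ with $0\le i<n$.

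Cells are compact, and they cover every $y$ with $\kappa(y)\ge1/B$. For each type and each nonempty cell, list $x(y)$ at the smallest and largest $y$ in the cell. The list has at most $N$ entries.

Give each entry $x$ the mass $\epsilon/(N\Delta(x))$, and put the remaining mass on $x^0$. Then

$$\mathbb E_p\Delta\le3\epsilon. \tag{D.3}$$

**Detecting a better model.** Fix $\psi$, and let $x$ be the maximizer from Lemma 8(ii). We claim that

$$f^Y-\lambda\le\epsilon+\frac{e^3B^2N}{2\epsilon}\,\mathbb E_pD_{\rm H}^2(\nu,\hat\nu). \tag{D.4}$$

This is clear if $f(x)\le\hat f(x)$. Otherwise, Lemma 8 supplies a pair $(b,c)$, and the coordinates $x_b,x_c$ determine a type and a point $y$. The probabilities $q=q_{bc}$ and $\hat q=\hat q_{bc}$ depend only on these two coordinates, so we regard them as functions of $y$.

Set $g=(q(y)-\hat q(y)-\epsilon/B)_+\le1$. By Lemma 8 and (D.2),

$$f^Y-\lambda=f(x)-\hat f(x)-\Delta(x)\le\hat\omega_{bc}(x)\Big(B(q-\hat q)(y)-\frac1{\kappa(y)}\Big)\le\epsilon+\Big(Bg-\frac1{\kappa(y)}\Big)_+ .$$

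If the last term vanishes, (D.4) holds. Otherwise $g>0$ and $\kappa(y)>1/B$, so $y$ lies in a cell. We show that one extreme point $\tilde y$ of this cell satisfies

$$(q-\hat q)(\tilde y)\ge g/e. \tag{D.5}$$

Suppose first that the cell has $\hat\ell\le-n$ or $\hat\ell\ge n$. Then $\hat q$ varies by at most $e^{-n}\le\epsilon/B$ on the cell. Since $q$ is monotone, one extreme point has $q(\tilde y)\ge q(y)$. At that point, $(q-\hat q)(\tilde y)\ge g$.

Suppose instead that $\hat\ell\in[j,j+1]$ on the cell. Let $\ell(y)$ be $\psi_b-\psi_c$ at $x(y)$. The function $\ell-\hat\ell$ is affine and positive at $y$, so it is at least as large at one extreme point $\tilde y$. Since $|(\ln\varsigma')'|\le1$ and $|\hat\ell(\tilde y)-\hat\ell(y)|\le1$,

$$(q-\hat q)(\tilde y)=\int_0^{(\ell-\hat\ell)(\tilde y)}\varsigma'\big(\hat\ell(\tilde y)+t\big)\,dt\ge\frac1e\int_0^{(\ell-\hat\ell)(y)}\varsigma'\big(\hat\ell(y)+t\big)\,dt\ge\frac ge .$$

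This proves (D.5).

The prescription $x(\tilde y)$ is on the list, and $\kappa(\tilde y)\ge\kappa(y)/e$. By Lemma 7(i),

$$\mathbb E_pD_{\rm H}^2(\nu,\hat\nu)\ge\frac\epsilon N\,\kappa(\tilde y)\,\frac{g^2}{2e^2}\ge\frac{\epsilon\,\kappa(y)g^2}{2e^3N}.$$

Together with $Bg-1/\kappa(y)\le B^2g^2\kappa(y)/4$, this proves (D.4).

**Conclusion.** We have

$$\mathbb E_p[f^Y-f]=(f^Y-\lambda)+\mathbb E_p\Delta+\mathbb E_p[\hat f-f].$$

Use (D.4), (D.3), and $|\hat f-f|\le\sqrt{2D_{\rm H}^2}\le\epsilon+D_{\rm H}^2/(2\epsilon)$.

For finite $Y$, we can test whether $\hat f^Y\ge t$ by maximizing $\sum_be^{\hat\psi_b}(v_b-t)$ one coordinate at a time. Bisection then finds $\lambda$ and $x^0$. The rest of the construction is enumeration. □

**Proof of Theorem 3.** Set $\epsilon=A^2B^3\sqrt{\beta/T}$. If $\epsilon>1/2$, the claimed bound exceeds $T$ and there is nothing to prove. Otherwise $N=O(A^3B^2\ln^2T)$ in Lemma 9.

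In round $i$ and at state $s$, we choose logits $\hat\psi$ of depth $\chi$ under the law of the logits at $s$ induced by $Q_i$. We let $\alpha_i(s)$ be the distribution of Lemma 9 for $\hat\psi$ and the payoff $V(s,\cdot)$. By Lemmas 9, 7(ii) and 4, with probability at least $1-\delta/2$, the regret against $\mathcal X_Y$ is at most

$$5\epsilon T+\frac{22B^3N}{\chi\epsilon}\big(\beta_0+\ln(2/\delta)\big). \tag{D.6}$$

*Case (i).* Take the uniform prior and $Y=[0,1]$. By Lemma 8(i), restricting to $\mathcal X_Y$ loses nothing. The centerpoint theorem states that every distribution on $\mathbb R^p$ has a point of depth $1/(p+1)$ (Rado, 1946). Substituting $\chi=1/(AB+1)$ in (D.6) gives the claim.

*Case (ii).* Let $r_0=\eta\sqrt k$, and take the uniform prior on the ball $\mathbb B$ of radius $r_0$. Put $t=1/(1+r_0T)$. The set $(1-t)w_h+t\mathbb B$ has prior mass $t^k$. On this set, every logit is within $2tr_0$ of the truth, and every log-probability is within $4tr_0$. Lemma 4 therefore applies with $\beta_0=k\ln(1+r_0T)+2$.

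Let $Y$ be the grid of mesh $1/\lceil(1+2r_0)T\rceil$. The function $f$ is $1$-Lipschitz in the sup norm of each of $(\psi_b)_b$ and $(v_b)_b$. Rounding the optimum from Lemma 8(i) to this grid thus costs at most $1/T$ per round.

It remains to compute a deep point. We use a sampled centroid, as in Bertsimas & Vempala (2004). The density of $Q_i$ on $\mathbb B$ is proportional to $e^{-\Psi}$, where $\Psi$ is convex and $T$-Lipschitz. We use the following facts (Lovász & Vempala, 2007).

- Such a density can be sampled to total variation error $\zeta$ in time polynomial in $k$, $r_0T$ and $1/\zeta$, given evaluations of $\Psi$.
- Every one-dimensional marginal is log-concave. Once normalized to mean $0$ and variance $1$, it has density at most $1$ and mass at least $1/e$ on each side of $0$.

Let $\bar w$ and $\Sigma$ be the mean and covariance of $Q_i$, and let $\hat w_i$ be the average of $n'$ independent samples. Then $\mathbb E\|\hat w_i-\bar w\|_{\Sigma^{-1}}^2=k/n'$. Take $n'=\lceil400kT/\delta\rceil$ and $\zeta=\delta/(4Tn')$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$,

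$$\|\hat w_i-\bar w\|_{\Sigma^{-1}}\le1/10\qquad\text{in every round.}$$

On this event, $\hat w_i$ has depth $1/e-1/10>1/4$. So does its linear image $\hat\psi=\langle\phi(s,\cdot,\cdot),\hat w_i\rangle$, at every state $s$. Substituting $\chi=1/4$ in (D.6) gives the regret bound. The sampling and the construction in Lemma 9 take polynomial time. □

**Proof of Corollary 2.** Insert Theorem 3, at confidence $\delta/(4T)$, into Theorem 1. For linear dynamics, use $L=Hk$ and $d,\ln\mathcal N=\tilde O(k)$.

For the running time, each regression is a convex quadratic program over a box. By symmetry of $\mathcal G$, each sensitivity equals

$$\max_{\|w\|_\infty\le2H\sqrt k}\ \frac{\langle\phi(z),w\rangle}{C+\sum_{z'\in Z_h}|\langle\phi(z'),w\rangle|}.$$

Normalizing the denominator to one turns this into a linear program.

A stage policy is specified by $\hat w_i$, together with $\hat U_l$ and the list $Z_l$ at the time it was trained. Evaluating it at a state takes $AB$ sensitivity computations and one application of Lemma 9. At each step, a stored policy is a mixture of at most $T$ stage policies. Every episode is therefore played in polynomial time. □
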